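# Multivariate Density Estimation via Adaptive Partitioning: The Exact Rate of the Sieve MLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a square-integrable density on $[0,1)^p$ can be approximated to order $I^{-r}$ by histograms on binary partitions with $I$ cells. Liu and Wong proved that the sieve maximum likelihood estimator then has Hellinger rate $n^{-r/(2r+1)}(\log n)^{(4r+1)/(4r+2)}$. We lower the exponent of the logarithm to $1/(4r+2)$ and show that this is exact for every $p\ge2$. There is a single bounded density for which no size $I\le n$, even one chosen by an oracle, does better. Without an integrability condition the estimator loses a power of $n$, and the best exponent valid in all dimensions is exactly $(2r-1)_+/(4r)$. Finally, a bounded substitute for the likelihood ratio gives an estimator on the same partitions that attains the minimax rate $n^{-r/(2r+1)}$. It needs neither integrability nor knowledge of $r$, and for fixed $p$ it runs in polynomial time.

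## 1. Introduction

A histogram in several dimensions is useful only if its cells follow the data. One way to learn them is to halve boxes recursively and keep the partition of a given size with the largest likelihood. Liu and Wong [15] studied this sieve maximum likelihood estimator (sieve MLE) for square-integrable densities with approximation index $r$. They obtained the Hellinger rate

$$n^{-\frac r{2r+1}}(\log n)^{\frac12+\frac r{2r+1}},\tag{1.1}$$

whose exponents do not involve the dimension. In this paper we determine the true rate of the estimator, examine the role of integrability, and show how to remove the remaining loss.

### 1.1 Challenges in the analysis of the sieve MLE

The approximation assumption concerns Hellinger distance, whereas likelihood ranks partitions by Kullback–Leibler divergence. Passing between the two costs a logarithm in the usual bounds [19, 13]. This alone does not show that the estimator suffers, since a partition with a large Kullback–Leibler error may have a small Hellinger error.

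Nor is it evident that too large a partition does harm. Repeated cuts around one observation raise the log-likelihood by $\log2$ each and have almost no effect on the Hellinger error. A lower bound must show that the likelihood prefers to spend its cuts in a more damaging way.

### 1.2 Earlier work on adaptive partitioning

Liu, Li and Wong [14] treat the sieve MLE together with a Bayesian counterpart, again up to powers of $\log n$. General risk bounds for penalized likelihood, with a Kullback–Leibler bias term, are due to Barron and Cover [6] and Barron, Birgé and Massart [5]. Kaji [13] characterizes when this divergence is comparable to the squared Hellinger distance. Maximum likelihood is known to be suboptimal in some other models [8, 7]. We know of no lower bound beyond the minimax one for the present estimator.

Estimators built from robust tests [7, 4, 3] satisfy Hellinger oracle inequalities with no condition on the density. Their definitions, however, compare exponentially many candidates. The histogram selection rule of Baraud and Birgé [2] requires the overlay of two partitions to have size of the order of the sum of their sizes. This fails for binary partitions when $p\ge2$.

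Among computable procedures with Hellinger guarantees, Sart [16] uses partitions into cubes, and the algorithms of Compton and Li [10] are univariate. Both lose logarithmic factors. Dynamic programming over binary partitions is used in [9], and by Akakpo [1] for $L_2$ loss and bounded densities.

### 1.3 Contribution of the paper

Theorem 2.1 improves (1.1) under a weaker moment condition, with a size that may be chosen from the data. It also gives a bound with no moment condition. Its proof uses established ideas from [6, 5, 19] and the Catalan count of partitions found in [2, 1].

The main contribution is Theorem 2.2, a lower bound that holds for one fixed density and all sizes simultaneously. It shows that the new logarithmic factor is exact. It also shows that the dimension returns to the exponent once integrability is dropped.

Theorem 2.3 removes both losses by changing the criterion. Its risk bound is of the kind known for test-based estimators [7, 4]. The new point is that the bound is attained over binary partitions in polynomial time.

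Section 2 states the results, Sections 3–5 prove them, and Section 6 gives an application.

## 2. Estimators based on adaptive partitioning

Let $Y_1,\dots,Y_n$ be independent with law $P$ and density $f_0$ with respect to Lebesgue measure $\mu$ on $\Omega=[0,1)^p$. Write $N(E)$ for the number of observations in $E$. For nonnegative integrable functions put $\rho^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

### 2.1 Densities on binary partitions

A *cut* halves a box along one coordinate. A *binary partition* $\mathcal A$ of size $|\mathcal A|=I$ results from $I-1$ successive cuts starting from $\Omega$. Its cells are the leaves of a binary tree whose nodes are dyadic boxes. By the Catalan bound there are at most $(4p)^{I-1}$ such trees, so

$$\sum_{\mathcal A}(8p)^{-|\mathcal A|}\le1,\tag{2.1}$$

even if the sum runs over trees.

Let $\Theta_I$ be the set of densities that are constant on the cells of some binary partition of size $I$. These sets are compact for $\rho$ and increase with $I$. For $r,A>0$, define

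$$\mathcal F(r,A)=\{f_0:\ \rho(f_0,\Theta_I)\le AI^{-r}\text{ for all }I\ge1\}.$$

The class in [15] consists of the square-integrable members of $\bigcup_A\mathcal F(r,A)$.

### 2.2 The sieve MLE

Put $L_n(g)=\sum_i\log g(Y_i)$. The histogram $\hat f_{\mathcal A}$ equals $N(a)/(n\mu(a))$ on the cell $a$, and the *score* of $\mathcal A$ is

$$L_n(\mathcal A)=L_n(\hat f_{\mathcal A})=\sum_{a\in\mathcal A}N(a)\log\frac{N(a)}{n\mu(a)}.$$

The sieve MLE $\hat f_{n,I}$ is any maximizer of $L_n$ over $\Theta_I$, that is, the histogram on any partition of size $I$ with maximal score. We also let $\hat I$ maximize

$$L_n(\hat f_{n,I})-\kappa I\quad\text{over }1\le I\le n,\qquad\kappa=2\log(40p)+4 .$$

### 2.3 Main results on convergence rate

**Theorem 2.1.** *Let $f_0\in\mathcal F(r,A)$ and $n,I,p\ge1$.*

*(a) If $\int f_0^q\le B$ for some $q>1$, then*
$$\mathbb E\rho^2(f_0,\hat f_{n,I})\le C(r,A,q,B)\Big\{I^{-2r}\log(2I)+\frac{I\log(2p)}n\Big\}.$$
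*The risk of $\hat f_{n,\hat I}$ is at most the minimum of the right side over $I\le n$.*

*(b) With no further condition,*
$$\mathbb E\rho^2(f_0,\hat f_{n,I})\le C(r,A)\Big\{I^{1-2r}+\frac{I\log(2p)}n\Big\}.$$

Write $\sigma_j=\sum_{i=1}^j(2r)^{-i}$, with $\sigma_0=0$.

**Theorem 2.2.** *Let $p\ge2$ and $r>0$. There are $A,c>0$ with the following properties.*

*(a) For some bounded $f_0\in\mathcal F(r,A)$, with probability tending to one,*
$$\rho^2(f_0,\hat f_{n,I})\ge c\{I^{-2r}\log(2I)+I/n\}\quad\text{for all }1\le I\le n.$$

*(b) For some $f_0\in\mathcal F(r,A)$, with probability tending to one,*
$$\rho^2(f_0,\hat f_{n,I})\ge c\{I^{-1/\sigma_p}+I/n\}\quad\text{for all }1\le I\le n.$$

The densities do not depend on $n$. Since the bounds are simultaneous in $I$, they apply to any penalty on the size, to cross-validation, and to an oracle.

**Corollary 2.1.**

*(a) For each $p\ge2$, over the class of [15], the best Hellinger rate of the sieve MLE with any choice of $I\le n$ is exactly*
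$$n^{-\frac r{2r+1}}(\log n)^{\frac1{4r+2}}.$$
*It is attained by $I\asymp(n\log n)^{1/(2r+1)}$ and by $\hat I$.*

*(b) Consider the exponents $\chi$ such that, for every $p$ and every $f_0\in\bigcup_A\mathcal F(r,A)$, some choice of $I\le n$ gives $\rho(f_0,\hat f_{n,I})=O_P(n^{-\chi})$. The largest is $(2r-1)_+/(4r)$.*

*Proof.* For (a), minimize parts (a) of the two theorems over $I$. For (b), the exponent is attained by $I\asymp n^{1/(2r)}$ when $r>1/2$, and trivially otherwise. Conversely, Theorem 2.2(b) forces $2\chi\le1/(1+\sigma_p)$, which decreases to $(2r-1)_+/(2r)$ as $p\to\infty$. ∎

At the size $I\asymp(n/\log n)^{1/(2r+1)}$ used in [15], Theorem 2.2(a) reproduces (1.1). That rate is therefore sharp for that size, and the improvement requires a larger partition.

**Theorem 2.3.** *There is a randomized estimator $\tilde f_n\in\Theta_n$ such that, for every density $f_0$ and an absolute constant $C$,*
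$$\mathbb E\rho^2(f_0,\tilde f_n)\le C\inf_{I\ge1}\Big\{\rho^2(f_0,\Theta_I)+\frac{I\log(2p)}n\Big\}.$$
*For fixed $p$ it is computed in $O(n^{p+9})$ operations on real numbers, and its Hellinger rate on every $\mathcal F(r,A)$ is $n^{-r/(2r+1)}$.*

For example, take $r=1/2$ and the density of Theorem 2.2(b). Every sieve MLE with $I\le n$ has squared error at least of order $n^{-1/(p+1)}$, while $\tilde f_n$ achieves $n^{-1/2}$.

**Remark 2.1.** The rate $n^{-r/(2r+1)}$ is minimax, by the usual argument. For $J$ a power of two, perturb the uniform density by $J$ disjoint Haar steps of width $1/J$ and height $\pm cJ^{-r}$. The resulting densities lie in $\Theta_{2J}$ and within $cJ^{-r}$ of $\Theta_1$, hence in $\mathcal F(r,A)$ for small $c$. Assouad's lemma applies with $J\asymp n^{1/(2r+1)}$.

**Remark 2.2.** We do not determine the exact rate of the sieve MLE for $p=1$, nor its exact exponent for a fixed $p$ without integrability. The algorithm of Theorem 2.3 is polynomial but is not proposed as a practical one.

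## 3. Proof of Theorem 2.1

We round histograms to a countable set, bound the likelihood on that set, and compare with a good element of the sieve. The rounded functions need not integrate to one, so we work with
$$\ell(g)=L_n(g)-n\int g+n .$$

We also need the inequality
$$u\log u-u+1\le(3+\log^+u)(\sqrt u-1)^2,\qquad u\ge0.\tag{3.1}$$
To check it, put $v=\sqrt u$. If $v\le1$, then $\log v\le v-1$ bounds the left side by $(1+2v)(1-v)^2$. If $v>1$, write $u\log u=(v-1)^2\log u+(4v-2)\log v$ and apply the same bound to the last term.

### 3.1 Rounding of histograms

For $0<\varepsilon\le1$ and a finite family $\mathcal B$ of disjoint boxes, let $\mathcal G_\varepsilon(\mathcal B)$ consist of the functions
$$g=\sum_{a\in\mathcal B}\frac{\varepsilon k_a^2}{n\mu(a)}\mathbf 1_a,\qquad k_a\in\{0,1,2,\dots\}.$$
The *rounding* of a step function $f$ on $\mathcal A$ is the smallest $g\ge f$ in $\mathcal G_\varepsilon(\mathcal A)$.

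**Lemma 3.1.** *(i) The rounding satisfies $n\rho^2(f,g)\le\varepsilon|\mathcal A|$. If $f=\hat f_{\mathcal A}$, then also $L_n(\mathcal A)\le\ell(g)+3\varepsilon|\mathcal A|$.*

*(ii) For $\theta>0$,*
$$\sum_{g\in\mathcal G_\varepsilon(\mathcal B)}\exp\Big\{-\theta n\int_{\bigcup\mathcal B}(\sqrt g-\sqrt{f_0})^2\Big\}\le\Big(1+\sqrt{\pi/(\theta\varepsilon)}\Big)^{|\mathcal B|}.$$

*Proof.* (i) Rounding changes $(n\int_af)^{1/2}$ by at most $\sqrt\varepsilon$, which gives the first claim. For the second, put $x_a=n\int_ag\ge N(a)$. Then
$$L_n(\mathcal A)-\ell(g)=\sum_a\Big\{N(a)\log\frac{N(a)}{x_a}-N(a)+x_a\Big\},$$
and (3.1) bounds each term by $3\varepsilon$.

(ii) By Cauchy–Schwarz, $n\int_a(\sqrt g-\sqrt{f_0})^2\ge\varepsilon(k_a-c_a)^2$, where $c_a=\{n/(\varepsilon\mu(a))\}^{1/2}\int_a\sqrt{f_0}$. Now use $\sum_{k\in\mathbb Z}e^{-t(k-c)^2}\le1+\sqrt{\pi/t}$. ∎

### 3.2 An inequality for the score

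**Lemma 3.2.** *Let $T\in[4,\infty]$ and $f_T=\min(f_0,T)$. There is a random variable $X$ with $\mathbb Ee^X\le1$ such that, whenever $2^{|\mathcal A|+1}\le T$,*
$$L_n(\mathcal A)-L_n(f_T)\le-\tfrac n4\rho^2(f_0,\hat f_{\mathcal A})+\kappa|\mathcal A|+2nP(f_0>T)+2X.$$

*Proof.* Write $\pi_T=P(f_0>T)$. For $0\le g\le T$ we have $\int f_0\sqrt{g/f_T}\le\int\sqrt{gf_0}+\pi_T$. Since $x\le e^{x-1}$,
$$\mathbb E\exp\{\tfrac12(\ell(g)-L_n(f_T))\}\le\exp\{-\tfrac n2\rho^2(f_0,g)+n\pi_T\}.$$
Define
$$e^X=\sum_{\mathcal A}(40p)^{-|\mathcal A|}\sum_{g\in\mathcal G_1(\mathcal A),\,g\le T}\exp\{\tfrac12(\ell(g)-L_n(f_T))+\tfrac n4\rho^2(f_0,g)-n\pi_T\}.$$
Lemma 3.1(ii), the bound $1+\sqrt{4\pi}<5$ and (2.1) give $\mathbb Ee^X\le1$.

The rounding $g$ of $\hat f_{\mathcal A}$ satisfies $g\le4\hat f_{\mathcal A}\le2^{|\mathcal A|+1}$, so it occurs in the sum. Bound its term by $e^X$, and use Lemma 3.1(i) together with $\rho^2(f_0,g)\ge\frac12\rho^2(f_0,\hat f_{\mathcal A})-|\mathcal A|/n$. ∎

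### 3.3 Convergence rate

Let $g\in\Theta_I$ be nonrandom and $T\ge2^{I+1}$. Since $L_n(\hat f_{n,I})\ge L_n(g)$ and $\mathbb EX\le0$, Lemma 3.2 gives
$$\mathbb E\rho^2(f_0,\hat f_{n,I})\le4\int f_0\log\frac{f_T}g+\frac{4\kappa I}n+8P(f_0>T).\tag{3.2}$$
For $T=\infty$ and $I\le n$ the same bound holds for $\hat f_{n,\hat I}$, because $L_n(\hat f_{n,\hat I})-\kappa\hat I\ge L_n(g)-\kappa I$.

Put $\beta=A^2I^{-2r}$. As $\rho^2\le2$, we may assume $\beta\le1/2$. Choose $f\in\Theta_I$ with $\rho^2(f_0,f)\le\beta$, and set $g=(1-\beta)f+\beta$. Then $g\ge\beta$, and $\rho^2(f_0,g)\le3\beta$ by convexity.

For (a), take $T=\infty$ and $t=\beta^{-1/(q-1)}$. Where $f_0>g$ we have $\log(f_0/g)\le\log(t/\beta)+\log^+(f_0/t)$ and $(\sqrt{f_0}-\sqrt g)^2\le f_0$. Hence (3.1) yields
$$\int f_0\log\frac{f_0}g\le3\beta\Big(3+\log\frac t\beta\Big)+\int f_0\log^+\frac{f_0}t\le3\beta\Big(3+\frac q{q-1}\log\frac1\beta\Big)+\frac{B\beta}{q-1}.$$

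For (b), take $T=2^{I+1}$, so that $g\le T/4$. On $\{f_0>T\}$ we have $f_0\le4(\sqrt{f_0}-\sqrt g)^2$, whence $P(f_0>T)\le12\beta$. Using this pointwise bound on $\{f_0>T\}$ and (3.1) elsewhere,
$$\int f_0\log\frac{f_T}g=\int\Big(f_0\log\frac{f_T}g-f_0+g\Big)\le3\beta\Big(3+4\log\frac T\beta\Big).$$
Substitution in (3.2) proves both parts. ∎

## 4. Proof of Theorem 2.2

Section 4.1 shows that surplus cuts are spent on noise in a way that costs $I/n$. Section 4.2 builds a density containing, at every scale, thin *ridges* and a *comb*. The ridges have little mass but a large effect on the likelihood. The comb matters less to the likelihood but more to the Hellinger distance. Sections 4.3 and 4.4 show that the ridges can be fitted cheaply only by giving up the comb. Section 4.5 combines these facts.

We use the Chernoff bounds for a binomial variable $N$. They state that $\mathbb P(N\ge x)\le(em/x)^x$ if $\mathbb EN\le m$, and $\mathbb P(N\le m/2)\le e^{-m/8}$ if $\mathbb EN\ge m$.

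### 4.1 The score gained from noise

An accurate histogram cannot gain much more than $\log2$ per cut.

**Lemma 4.1.** *For every $\eta>0$ there is $\varepsilon=\varepsilon(\eta,p)>0$ such that the following holds for all $f_0,n,I$, with probability at least $1-3e^{-\varepsilon I}$. Every $\mathcal A$ of size $I$ with $n\rho^2(f_0,\hat f_{\mathcal A})\le\varepsilon I$ satisfies*
$$L_n(\mathcal A)-L_n(f_0)\le(\log2+\eta)I .$$

*Proof.* We choose a small $\tau\in(0,1)$ first and then $\varepsilon\le\tau$. Let $\mathcal H$ be the set of pairs $(\mathcal A,g)$ with $|\mathcal A|=I$, $g\in\mathcal G_\varepsilon(\mathcal A)$ and $n\rho^2(f_0,g)\le4\varepsilon I$. It contains the roundings of all the histograms in question. Lemma 3.1(ii) with $\theta=1/\varepsilon$ gives $|\mathcal H|\le e^{bI}$, where $b=4+\log(12p)$.

With $u=g/f_0$, write $\ell(g)-L_n(f_0)=Z_1+Z_2$, where
$$Z_1=\sum_i\log\min(u(Y_i),4)-n\Big(\int g-1\Big),\qquad Z_2=\sum_i\log^+\frac{u(Y_i)}4 .$$

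*The term $Z_1$.* Let $\theta=(b+1)/\tau$. Taylor's formula on $[0,4]$ gives a constant $C_\theta$ with
$$\min(u,4)^\theta\le1+\theta(u-1)+C_\theta(\sqrt u-1)^2,$$
and the inequality extends to $u>4$ by monotonicity. Thus $\mathbb Ee^{\theta Z_1}\le e^{4C_\theta\varepsilon I}$. For small $\varepsilon$, Markov's inequality shows that $Z_1\le2\tau I$ throughout $\mathcal H$, except with probability $e^{-I}$.

*The term $Z_2$.* We have $P(u>4)\le\rho^2(f_0,g)\le4\varepsilon I/n$. For small $\varepsilon$, it follows that $N(u>4)\le\tau I$ throughout $\mathcal H$, except with probability $e^{bI}(4e\varepsilon/\tau)^{\tau I}\le e^{-I}$. On this event $Z_2$ is unchanged when $g$ is set to zero outside a suitable family of $t\le\tau I$ cells. If $t=0$, then $Z_2=0$. We count the restricted functions with $t\ge1$.

The paths from the root to $t$ leaves form a tree with $t-1$ branching nodes and $2t-1$ unbranched paths, some possibly empty. Its shape and the directions of its branching cuts can be chosen in at most $(4p)^t$ ways. An unbranched path with $l_i$ cuts in direction $i$ leads from a given box to one of $2^{l_1+\dots+l_p}$ boxes. These paths contain at most $I$ cuts in all. There are therefore at most
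$$(4p)^t\binom{I+2pt}{I}2^I$$
families of $t$ cells.

By Lemma 3.1(ii) with $\theta=\tau/\varepsilon$, each family carries at most $e^{4\tau I}(1+\sqrt{\pi/\tau})^t$ restricted functions. Summing over $t\le\tau I$ gives at most $2^Ie^{\omega(\tau)I}$ functions. Here $\omega(\tau)$ depends only on $\tau$ and $p$, and tends to zero with $\tau$.

For each of these functions,
$$\mathbb Ee^{Z_2}\le\Big(1+\int_{\{g>4f_0\}}\frac g4\Big)^n\le(1+\rho^2(f_0,g))^n\le e^{4\varepsilon I}.$$
So all of them satisfy $Z_2\le(\log2+\omega(\tau)+5\tau)I$, except with probability $e^{-\tau I}$.

Lemma 3.1(i) now gives the claim, provided $\omega(\tau)+10\tau\le\eta$. ∎

On the other hand, noise offers strictly more than $\log2$ per cut.

**Lemma 4.2.** *Suppose $f_0$ is constant on a dyadic box $U$ with $P(U)\ge1/2$. There is an absolute constant $\gamma\in(0,1/52)$ such that the following holds with probability tending to one. For every integer $t\in[\log^2n,n]$, some sequence of $t$ cuts of the cell $U$ raises the score by at least $(\log2+\gamma)t$.*

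*Proof.* All cuts are along the first coordinate. A cut dividing $N$ observations into $N'$ and $N''$ raises the score by
$$\Delta=N'\log(2N'/N)+N''\log(2N''/N)\ge0 .$$
Inside $U$, given $N$, the variable $N'$ is binomial$(N,1/2)$. Thus $2\Delta$ converges in law to $\chi^2_1$ as $N\to\infty$.

Consider the following rule on a box. Cut it once. Then, fifty times, cut whichever of the two newest cells has the larger $\Delta$. At each step the two candidate splits are independent binomials given the counts examined earlier. As the count of the box tends to infinity, the total gain therefore converges in law to
$$\tfrac12\zeta_0^2+\tfrac12\sum_{i=1}^{50}\max(\zeta_i^2,\zeta_i'^2),$$
where the $\zeta$'s are independent standard normal variables. Since $\mathbb E\max(\zeta^2,\zeta'^2)=1+2/\pi$, the limit has mean greater than $41.4$. Hence there are absolute constants $N_0,b_0$ such that the gain, truncated at $b_0$, has conditional mean at least $41$ whenever the count is at least $N_0$.

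Let $m$ be the largest power of two not exceeding $\gamma t$, and divide $U$ into $m$ equal boxes. Suppose more than $m/50$ of them have counts below $N_0$. Their union has probability at least $1/100$ and, for small $\gamma$, holds at most $N_0m\le n/200$ observations. This has probability at most $2^me^{-n/800}\le e^{-n/1000}$, again for small $\gamma$.

Otherwise, apply the rule in every box. Given the counts, the truncated gains are independent and have total mean at least $40.18m$. By Hoeffding's inequality their sum is at least $40m$, except with probability $e^{-cm}$. We have used $52m-1$ cuts.

Use the remaining $t'$ cuts to halve a nonempty cell repeatedly towards one of its $N$ observations. Moving a fraction $1/N$ of the cell's mass to the last box shows that the score rises by at least
$$(N-1)\log(1-1/N)+\log(2^{t'}/N)\ge t'\log2-\log(en).$$
As $52\log2<37$, the total gain is at least $t\log2+3m-\log(en)$. For large $n$ this exceeds $(\log2+\gamma)t$. The exceptional probabilities sum to $o(1)$ over $t\in[\log^2n,n]$. ∎

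### 4.2 Construction of the density

The two parts of the theorem differ only in their parameters. Let $R$ be a large power of two, fixed in Section 4.5, and put
$$I_k=R^k,\qquad Q=R^2,\qquad\delta=2^{-u}=R^{-\lceil2r\rceil-1},\qquad\Lambda=2^p .$$
Thus $u$ is now an integer of order $\log R$. Write $[x]_2$ for the largest power of two not exceeding $x$.

- In case (a), let $d=1$, $\alpha=2r$, $W_k=kI_k^{-\alpha}$, $K_{0,k}=[k]_2$ and $K_{1,k}=I_k$.
- In case (b), let $d=p-1$, $\alpha=1/\sigma_p$, $W_k=I_k^{-\alpha}$ and $K_{j,k}=[I_k^{\sigma_{j+1}/\sigma_p}]_2$ for $0\le j\le d$.

In both cases $K_{d,k}=I_k$, $\alpha\le2r$ and $R^{-\alpha}\le W_{k+1}/W_k\le2R^{-\alpha}$. We require $R^\alpha\ge64$, and we omit the index $k$ when it is fixed.

Set $m_0=\delta W_k$ and, for $1\le j\le d$,
$$D_j=K_{j-1},\qquad M_j=\frac{K_j}{K_{j-1}},\qquad m_j=\frac{W_k}{D_j},\qquad\Pi_j=M_j\cdots M_d=\frac{I_k}{D_j}.$$
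Then $m_{j,k+1}\le m_{j,k}/2$. Given $R$, choose $k_0\ge1$ so that $\sum_{k\ge k_0}\sum_jm_{j,k}\le1/2$, and so that $D_j\ge1/\delta$ and $M_j\ge Q$ for all $k\ge k_0$.

Let $U=\{y^1\ge1/2\}$ and $G_k=\{2^{-k-1}\le y^1<2^{-k}\}$. On the block $G_k$ use the coordinates $x_0=2^{k+1}y^1-1$ and $x_j=y^{j+1}$ for $j\geq1$. Side lengths and the volume $\nu$ refer to these coordinates.

Divide the range of $x_0$ into $Q$ equal periods. Divide each period into $\Lambda$ equal columns, numbered from $0$. For $k\ge k_0$ define disjoint subsets of $G_k$ as follows.

- The *comb* $S_0$ is obtained by dividing each column numbered $0$ into $2K_0$ equal slabs along $x_0$ and keeping every second slab.
- For $1\le j\le d$, the *ridge set* $S_j$ consists of the points in columns numbered $j$ at which the fractional part of $M_jx_j$ is below $4^{-D_j}$.

The density $f_0$ spreads mass $m_{j,k}$ uniformly on each $S_{j,k}$ and the remaining mass uniformly on $U$. Thus $P(U)\ge1/2$ and
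$$m_j\le\delta W_k,\qquad P(G_k)\le(d+1)\delta W_k.\tag{4.1}$$
If a dyadic box $b\subset G_k$ has $x_0$-side at least $1/Q$ and, when $j\ge1$, $x_j$-side at least $1/M_j$, then periodicity gives
$$P(b\cap S_j)=m_j\nu(b).\tag{4.2}$$

**Lemma 4.3.** *The density $f_0$ belongs to $\mathcal F(r,A)$ for some $A$. In case (a) it is bounded.*

*Proof.* Constants in this proof may depend on $R$. First,
$$m_{j,k}\le C\Big(\sum_{i=k_0}^kK_{j,i}\Big)^{-2r}.$$
In case (a) this is immediate. In case (b) it follows from $m_{j,k}\le2I_k^{-(1+\sigma_j)/\sigma_p}$, the identity $1+\sigma_j=2r\sigma_{j+1}$, and the geometric growth of $K_{j,i}$ in $i$.

Once a block is divided into its $Q\Lambda$ columns, $3QK_j$ further cuts make $S_j$ a union of cells. So, for any $h_0,\dots,h_d$, the sets $U$ and $S_{j,k}$, $k\le h_j$, are unions of cells of one partition of size at most $C+C\sum_j\sum_{k\le h_j}K_{j,k}$.

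For large $I$, take each $h_j$ maximal subject to $C\sum_{k\le h_j}K_{j,k}\le I/(2d+2)$. The omitted mass is at most $2\sum_jm_{j,h_j+1}\le C'I^{-2r}$. Conditioning $f_0$ on the retained sets gives an element of $\Theta_I$ whose squared Hellinger error is at most twice this mass. Small $I$ are covered by enlarging $A$.

In case (a), $f_0\le4\Lambda(8R^{-2r})^k\le4\Lambda$ on $G_k$. ∎

Until Section 4.5, constants $C,C_1,C_2$ depend only on $p$ and $r$, and **not on $R$**. Put $\alpha'=\min(\alpha,1)$.

### 4.3 A partition with a high score

**Lemma 4.4.** *There are $C_1\ge1$ and binary partitions $\mathcal C_k$, $k>k_0$, each having $U$ as a cell and size at most $C_1u^dI_k$, such that with probability tending to one,*
$$L_n(f_0)-L_n(\mathcal C_k)\le C_1R^{-\alpha'}nW_k+I_k\quad\text{for all }k>k_0 .$$

*Proof.* Separate $U,G_1,\dots,G_k$, leaving $\{y^1<2^{-k-1}\}$ as one cell. Resolve $f_0$ exactly on the blocks $G_i$ with $i\le k-2$. This takes at most $CQI_{k-2}=CI_k$ cuts.

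On each of $G_{k-1}$ and $G_k$ we make no cut along $x_0$. Declare the block *open* and carry out stages $j=d,\dots,1$. At stage $j$, divide every open box into $M_j$ equal bands along $x_j$, and halve each band $2D_j$ times towards its lower end. Only the $u$ largest pieces of each band are open at the next stage. Stage $j$ uses at most $3u^{d-j}\Pi_jD_j\le3u^dI_k$ cuts. This proves the size bound.

Let $\bar f$ be the cellwise average of $f_0$ on $\mathcal C_k$. On $G_{k-1}$ and $G_k$, the boxes open at stage $j$ are uncut in $x_0,\dots,x_j$ and have total volume $(1-\delta)^{d-j}\ge1-d\delta$. Inside them, $f_0/\bar f\le\Lambda$ on $S_j$. The rest of $S_j$ has mass at most $d\delta m_j$ and lies in cells uncut in $x_0$ and $x_j$, so there $f_0/\bar f\le\Lambda4^{D_j}$. On $S_0$ the ratio is at most $2\Lambda$.

For $i>k$, use $\bar f\ge2^{k+1}m_{j,k+1}\ge2^im_{j,i}$ on $G_i$. It shows that $f_0/\bar f\le4\Lambda$ on $S_{0,i}$, and $f_0/\bar f\le2\Lambda4^{D_{j,i}}$ on $S_{j,i}$ for $j\ge1$.

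Put $\xi_k=\log^+(f_0/\bar f)$. For $\theta\in\{0,\alpha'/2\}$, these bounds and (4.1) give
$$\mathbb E\xi_k^{1+\theta}(Y_1)\le C\Big\{\delta\sum_{i=k-1}^kW_iD_{d,i}^\theta+\sum_{i>k}W_iD_{d,i}^\theta\Big\}\le CR^{-\alpha'}W_kD_{d,k+1}^\theta .$$
In the last step, $\delta W_{k-1}\le W_k/R$, and successive terms of the series have ratio at most $2R^{-\alpha}(2R)^\theta\le1/2$.

We have $L_n(f_0)-L_n(\mathcal C_k)\le\sum_i\xi_k(Y_i)$. The mean of this sum is at most $Cx$, where $x=R^{-\alpha'}nW_k$. The von Bahr–Esseen inequality [17] states that $\mathbb E|\sum X_i|^s\le2\sum\mathbb E|X_i|^s$ for independent centered variables and $1\le s\le2$. With $s=1+\theta$ and $\theta=\alpha'/2$, it shows that the sum exceeds its mean by $x+I_k$ with probability at most
$$C\Big(\frac{D_{d,k+1}}{x+I_k}\Big)^\theta.$$
For each $k$ this tends to zero as $n\to\infty$. It is also bounded by the summable sequence $C(R/M_{d,k+1})^\theta$. Dominated convergence finishes the proof. ∎

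### 4.4 Partitions that fit the comb have a low score

Call a cell *$j$-thin* if its $x_j$-side is at most $2^{-D_j}/M_j$. The next lemma is deterministic.

**Lemma 4.5.** *Fix $k\ge k_0$ and $J\in[I_k,QI_k/(8d)]$. There are families $\mathcal E_j$ of subsets of $S_j$, $1\le j\le d$, with*
$$\log|\mathcal E_j|\le16p(J/D_j)\log R,\qquad P(E)\ge m_j/(4d)\quad(E\in\mathcal E_j),$$
*and with the following property. If $|\mathcal A|\le J$ and some step function $f\ge0$ on $\mathcal A$ has $\rho^2(f_0,f)\le m_0/8$, then for some $j$ a member of $\mathcal E_j$ meets no $j$-thin cell of $\mathcal A$.*

*Proof.* Intersecting $\mathcal A$ with $G_k$ gives a binary partition of $G_k$ with at most $J$ cells, and does not change the $x_j$-sides for $j\ge1$. Fix a tree for this partition.

A *$j$-box* is a dyadic box whose $x_j$-side equals $1/M_j$ and whose $x_i$-side is at most $1/M_i$ for $j<i\le d$. It lies in one of the $\Pi_j$ boxes of the grid with sides $1/M_j,\dots,1/M_d$ in the coordinates $x_j,\dots,x_d$. Call it *large* if its volume is at least $1/(Q\Pi_j)$.

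Each side of a large $j$-box is at least $1/Q$ times the corresponding side of its grid box. Hence there are at most $\Pi_j(2Q)^p$ large $j$-boxes, and (4.2) applies to them for each of $S_0,\dots,S_j$. Every other $j$-box can be enlarged to a $j$-box of volume exactly $1/(Q\Pi_j)$. We regard $G_k$ as a large $(d+1)$-box.

Starting from $B_{d+1}=G_k$, we define decreasing sets $B_j$, each a disjoint union of nodes that are large $j$-boxes. For each $j$-thin leaf in $B_{j+1}$, follow the path to it from its node in $B_{j+1}$. Mark the first node on this path whose $x_j$-side is $1/M_j$. Such a node exists because the starting side is at least $1/Q\ge1/M_j$.

The marked nodes are disjoint $j$-boxes, and each contains at least $D_j$ leaves. There are therefore at most $J/D_j$ of them. Let $B_j$ be the union of the large ones. Let $V_j$ be the union of $B_j$ and the enlargements of the others. The volumes of these enlargements sum to at most
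$$\frac{J}{D_jQ\Pi_j}=\frac J{QI_k}\le\frac1{8d}.\tag{4.3}$$

We claim that $\nu(B_1)\le1/2$. A leaf in $B_1$ whose $x_0$-side is at most one slab width has volume at most $1/(2\Lambda QK_0\Pi_1)=1/(2\Lambda QI_k)$. Since $\nu(S_0)=1/(2\Lambda)$, such leaves together hold comb mass at most $Jm_0/(QI_k)\le m_0/8$.

In a wider leaf, the comb is matched by neighboring slabs of the same total volume on which $f_0=0$. As $(v-w)^2+w^2\ge v^2/2$, the wider leaves hold comb mass at most $2\rho^2(f_0,f)\le m_0/4$. By (4.2), $\nu(B_1)\le3/8$, which proves the claim.

It follows that $\nu(B_{j+1})-\nu(B_j)\ge1/(2d)$ for some $j$. The set $E=(S_j\cap B_{j+1})\setminus V_j$ meets no $j$-thin leaf. By (4.2) and (4.3), $P(E)\ge m_j/(4d)$.

Let $\mathcal E_j$ consist of all sets that can arise in this way, and put $t=J/D_j\ge\Pi_j$. Each of $B_{j+1}$ and $V_j$ is a union of at most $t$ boxes from a fixed list of at most $t(2Q)^p$ boxes. Hence
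$$|\mathcal E_j|\le\{e(2Q)^p\}^{2t}\le e^{16pt\log R}.\qquad∎$$

Put $C_2=1024pd$ and
$$J_k=\min\Big\{\frac{QI_k}{8d},\ \frac{nW_k}{C_2\log R}\Big\}.$$

**Lemma 4.6.** *If $R$ is large enough, the following holds with probability tending to one. For every $k\ge k_0$ and every $\mathcal A$ with $I_k\le|\mathcal A|\le J_k$ and $\rho^2(f_0,\hat f_{\mathcal A})\le\delta W_k/8$,*
$$L_n(\mathcal A)-L_n(f_0)\le-nW_k/(16d).$$

*Proof.* Only indices with $J_k\ge I_k$ matter. For them $nm_{j,k}\ge nm_{d,k}\ge M_{d,k}$ for $j\ge1$. By dominated convergence, for each $c>0$,
$$\sum_{k:\,J_k\ge I_k}e^{-cnm_{d,k}}\le\sum_ke^{-c\max(nm_{d,k},\,M_{d,k})}\longrightarrow0.\tag{4.4}$$

Apply Lemma 4.5 with $J=J_k$, so that $\log|\mathcal E_j|\le nm_j/(64d)$. For each $E\in\mathcal E_j$, the event $N(E)\le nm_j/(8d)$ has probability at most $e^{-nm_j/(32d)}$. By (4.4), with probability tending to one,
$$N(E)\ge nm_j/(8d)\quad\text{for all these }k,\ j\text{ and }E.\tag{4.5}$$

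For $g\in\mathcal G_1(\mathcal A)$, define $g^{j,k}$ by multiplying $g$ by $2^{D_j}$ on the part of $S_{j,k}$ outside the $j$-thin cells. If a cell $a$ is not $j$-thin, then $S_{j,k}$ occupies at most a fraction $2^{-D_j}$ of $a\cap G_k$. Therefore
$$\int g^{j,k}-\int g\le\int_{G_k}g\le2P(G_k)+2\rho^2(f_0,g).\tag{4.6}$$

Every fixed integrable $h\ge0$ satisfies $\mathbb Ee^{\ell(h)-L_n(f_0)}\le1$. By Lemma 3.1(ii) and (2.1), the sum
$$\sum_{\mathcal A}(24p)^{-|\mathcal A|}\sum_{g\in\mathcal G_1(\mathcal A)}\exp\{\ell(g^{j,k})-L_n(f_0)-n\rho^2(f_0,g)\}$$
has mean at most one. Markov's inequality and (4.4) show that, with probability tending to one,
$$\ell(g^{j,k})-L_n(f_0)\le n\rho^2(f_0,g)+|\mathcal A|\log(24p)+nm_{d,k}\tag{4.7}$$
for all relevant $k$ and all $j,\mathcal A,g$.

Now take $\mathcal A$ as in the statement, and let $g\in\mathcal G_1(\mathcal A)$ be the rounding of $\hat f_{\mathcal A}$. Take $j$ and $E$ from Lemma 4.5. By (4.5),
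$$L_n(g^{j,k})-L_n(g)\ge N(E)D_j\log2\ge nW_k(\log2)/(8d).$$
Also $\rho^2(f_0,g)\le\delta W_k/4+2|\mathcal A|/n$. Combining these with (4.1), (4.6), (4.7) and Lemma 3.1(i) gives
$$L_n(\mathcal A)-L_n(f_0)\le C|\mathcal A|+C\delta nW_k-\frac{\log2}{8d}nW_k\le nW_k\Big\{\frac C{\log R}+C\delta-\frac{\log2}{8d}\Big\}.$$
The expression in braces is below $-1/(16d)$ for large $R$. ∎

### 4.5 Convergence rate

Let $\eta=\gamma/8$ and $H=C_1u^d/\eta$. Since $u=O(\log R)$, we can fix $R$ so large that the earlier requirements hold and
$$8dH\le R,\qquad C_1R^{-\alpha'}+\frac1{C_2\log R}<\frac1{16d},\qquad C_1C_2R^{-\alpha'}\log R\le\eta .$$
From now on constants may depend on $R$.

The density $f_0$ lies in no $\Theta_I$, so its distance from each of them is positive. This settles the finitely many sizes $I<HI_{k_0+1}$. For any other $I\le n$, define $k>k_0$ by $HI_k\le I<HI_{k+1}$. Then
$$|\mathcal C_k|\le\eta I,\qquad I_k\le\eta I,\qquad I\le QI_k/(8d).$$
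We work on the events of Lemmas 4.2, 4.4 and 4.6.

*Case 1: $I\le nW_k/(C_2\log R)$.* Here $I_k\le I\le J_k$. By Lemma 4.4,
$$L_n(\hat f_{n,I})-L_n(f_0)\ge L_n(\mathcal C_k)-L_n(f_0)>-nW_k/(16d).$$
Lemma 4.6 then forces $\rho^2(f_0,\hat f_{n,I})>\delta W_k/8$. Moreover $W_k\ge I/n$.

*Case 2: $I>nW_k/(C_2\log R)$.* Since $W_k\ge I^{-\alpha}$, we have $I\ge cn^{1/(1+\alpha)}$. Lemma 4.4 gives $L_n(f_0)-L_n(\mathcal C_k)\le2\eta I$. Spend the remaining $I-|\mathcal C_k|\ge(1-\eta)I$ cuts in $U$, as in Lemma 4.2. This shows that
$$L_n(\hat f_{n,I})-L_n(f_0)\ge(\log2+\gamma)(1-\eta)I-2\eta I>(\log2+\eta)I .$$
The exceptional probabilities in Lemma 4.1 sum to $o(1)$ over $I\ge cn^{1/(1+\alpha)}$. Outside these events, $\rho^2(f_0,\hat f_{n,I})>\varepsilon I/n$. Moreover $I/n\ge cW_k$.

In both cases $\rho^2(f_0,\hat f_{n,I})\ge c(W_k+I/n)$. Since $I_k\le I\le HRI_k$, we have $W_k\ge cI^{-2r}\log(2I)$ in construction (a) and $W_k\ge I^{-1/\sigma_p}$ in construction (b). ∎

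## 5. Proof of Theorem 2.3

We replace the log-likelihood ratio by the bounded statistic of Baraud and Birgé [3], with a correction for unnormalized functions of the kind used in [16]. This statistic is the payoff of a symmetric zero-sum game. We solve the game approximately by exponential weights, following Freund and Schapire [11]. The sums over trees are computed recursively, as in [12, 18].

### 5.1 A bounded substitute for the likelihood ratio

Let $\mathcal S$ be the set of trees of size at most $n$ with a label $k_a\in\{0,\dots,\lceil\sqrt n\rceil\}$ on each leaf. Then $|\mathcal S|\le(8pn)^n$. Each labeled tree defines a function $g\in\mathcal G_1(\mathcal A)$. We denote the tree by $g$ as well, and its size by $|g|$.

With $\lambda=64\log(464p)$ and $0/0=0$, put
$$\Psi_0(f,g)=\sum_{i=1}^n\frac{\sqrt g-\sqrt f}{\sqrt g+\sqrt f}(Y_i)-\frac n4\int(g-f),\qquad\Psi(f,g)=\Psi_0(f,g)-\lambda(|g|-|f|).$$
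Then $\Psi(f,g)=-\Psi(g,f)$ and $|\Psi|\le b:=n+n^2+\lambda n$.

**Lemma 5.1.** *For each fixed $g\in\mathcal S$ there is a random variable $X$ with $\mathbb Ee^X\le1$ such that, for all $f\in\mathcal S$,*
$$\tfrac n{16}\rho^2(f_0,f)\le\Psi(f,g)+6n\rho^2(f_0,g)+\lambda|g|+64X .$$

*Proof.* Write $v=\sqrt f$, $w=\sqrt g$, $z=\sqrt{f_0}$ and $\psi=(w-v)/(w+v)$. We claim that
$$z^2\psi-\tfrac14(w^2-v^2)\ge\tfrac14(z-v)^2-5(z-w)^2.\tag{5.1}$$
This is clear if $v+w=0$. Otherwise the left side equals
$$\psi\Big\{z^2-\frac{(v+w)^2}4\Big\}=\{(z-v)^2-(z-w)^2\}\Big\{\frac14+\frac z{2(v+w)}\Big\}.$$
If $z\le2(v+w)$, the last factor lies in $[1/4,5/4]$, and (5.1) follows. If $z>2(v+w)$, the left side of (5.1) is at least $-z^2$ and its right side is at most $-z^2$.

Next, $z|\psi|\le|z-v|+|w-v|\le2|z-v|+|z-w|$, so
$$z^2\psi^2\le8(z-v)^2+2(z-w)^2.\tag{5.2}$$
Using $e^{-x}\le1-x+x^2$ for $|x|\le1$ and integrating (5.1) and (5.2), we obtain
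$$\log\mathbb Ee^{-\Psi_0(f,g)/64}\le\tfrac n{64}\{-\tfrac18\rho^2(f_0,f)+6\rho^2(f_0,g)\}.$$
Define
$$e^X=\sum_{f\in\mathcal S}\exp\Big[\tfrac1{64}\big\{\tfrac n{16}\rho^2(f_0,f)-\Psi_0(f,g)-6n\rho^2(f_0,g)-\lambda|f|\big\}\Big].$$
Its mean is at most $\sum_f(464p)^{-|f|}e^{-n\rho^2(f_0,f)/1024}$. This is at most one by Lemma 3.1(ii), the bound $1+\sqrt{1024\pi}<58$ and (2.1). Bounding each term by the sum proves the lemma. ∎

### 5.2 The estimator and its risk

Let $\beta=b^{-2}$ and $m=\lceil b^2n\log(8pn)\rceil$. For $t=1,\dots,m$, draw $g_t$ from the distribution on $\mathcal S$ given by
$$\Gamma_t(g)\propto\exp\Big\{\beta\sum_{i<t}\Psi(g_i,g)\Big\}.$$
Choose $\tau$ uniformly from $\{1,\dots,m\}$ and set $\tilde f_n=g_\tau/\int g_\tau$. If $g_\tau=0$, take the uniform density.

By Hoeffding's lemma, the logarithm of the normalizing sum increases at step $t$ by at most $\beta\sum_h\Gamma_t(h)\Psi(g_t,h)+\beta^2b^2/2$. Summing over $t$ gives, for every $g\in\mathcal S$,
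$$\frac1m\sum_t\Psi(g_t,g)\le\frac1m\sum_t\sum_h\Gamma_t(h)\Psi(g_t,h)+\frac{\log|\mathcal S|}{\beta m}+\frac{\beta b^2}2 .$$
Given the data and the earlier draws, $g_t$ has law $\Gamma_t$. By antisymmetry, each inner sum therefore has mean zero. Hence $\mathbb E\Psi(g_\tau,g)\le3/2$.

For $I\le n$, let $g\in\mathcal S$ be the rounding of a best approximation to $f_0$ in $\Theta_I$. Lemmas 3.1(i) and 5.1 give
$$\tfrac n{16}\mathbb E\rho^2(f_0,g_\tau)\le\tfrac32+12n\rho^2(f_0,\Theta_I)+(12+\lambda)I .$$
Normalization at most doubles the distance to $f_0$. This proves the risk bound for $I\le n$, and for $I>n$ it is trivial.

### 5.3 Computation

Up to a term not involving $g$, the payoff $\Psi(g_i,g)$ is a sum over the leaves of $g$. Thus $\Gamma_t(g)\propto\prod_aw_t(a,k_a)$, for weights that can be updated after each draw. If $a$ contains no observation, then
$$w_t(a,k)=\exp\{-\beta(t-1)(k^2/4+\lambda)\},$$
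which does not depend on $a$.

Let $Z(a,I)$ be the total weight of the labeled trees of size $I$ rooted at $a$. If $a_l'$ and $a_l''$ are the halves of $a$ in direction $l$, then
$$Z(a,1)=\sum_kw_t(a,k),\qquad Z(a,I)=\sum_{l=1}^p\sum_{i=1}^{I-1}Z(a_l',i)\,Z(a_l'',I-i).$$
Only boxes of depth less than $n$ occur. At most $n^{p+1}$ of them contain observations, and all the others share one table.

The tables therefore take $O(pn^{p+3})$ operations per round. An exact draw from $\Gamma_t$ is obtained by choosing the size in proportion to $Z(\Omega,I)$ and following the recursion downwards. Here exponentials, square roots and uniform random numbers count as single operations. For fixed $p$ there are $O(n^5\log n)$ rounds, which completes the proof. ∎

## 6. Application to variable selection

The logarithm in Corollary 2.1 is a worst-case effect of thin ridges. For a smooth density depending on a few unknown coordinates, (3.2) shows that it does not occur.

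**Corollary 6.1.** *Suppose $f_0$ depends on only $\tilde p$ coordinates and $|\sqrt{f_0(x)}-\sqrt{f_0(y)}|\le H\|x-y\|_\infty^s$, where $0<s\le1$. If $\log(2p)\le n$, then*
$$\mathbb E\rho^2(f_0,\hat f_{n,\hat I})\le C(H,s,\tilde p)\Big(\frac{\log(2p)}n\Big)^{\frac{2s}{2s+\tilde p}}.$$

*Proof.* Divide each relevant coordinate into $2^l$ equal parts, which gives $I=2^{l\tilde p}$ cells. Let $h$ be the cellwise supremum of $f_0$, and put $g=h/\int h$. Then $\rho(f_0,g)\le2H2^{-ls}$ and $f_0/g\le\int h\le(1+H)^2$. By (3.1), $\int f_0\log(f_0/g)\le C2^{-2ls}$. Apply (3.2) with $T=\infty$ and the largest $l$ for which $2^{l(2s+\tilde p)}\le n/\log(2p)$. ∎

## References

1. Akakpo, N. (2012). Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. *Math. Methods Statist.* **21**, 1–28.
2. Baraud, Y. and Birgé, L. (2009). Estimating the intensity of a random measure by histogram type estimators. *Probab. Theory Related Fields* **143**, 239–284.
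3. Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* **46**, 3767–3804.
4. Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207**, 425–517.
5. Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113**, 301–413.
6. Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**, 1034–1054.
7. Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273–325.
8. Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97**, 113–150.
9. Blanchard, G., Schäfer, C., Rozenholc, Y. and Müller, K.-R. (2007). Optimal dyadic decision trees. *Mach. Learn.* **66**, 209–241.
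10. Compton, S. and Li, J. (2026). Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.
11. Freund, Y. and Schapire, R. (1999). Adaptive game playing using multiplicative weights. *Games Econom. Behav.* **29**, 79–103.
12. Helmbold, D. and Schapire, R. (1997). Predicting nearly as well as the best pruning of a decision tree. *Mach. Learn.* **27**, 51–68.
13. Kaji, T. (2026). The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860.
14. Liu, L., Li, D. and Wong, W. H. (2023). Convergence rates of a class of multivariate density estimation methods based on adaptive partitioning. *J. Mach. Learn. Res.* **24**(50), 1–64.
15. Liu, L. and Wong, W. H. (2014). Multivariate density estimation via adaptive partitioning (I): sieve MLE. arXiv:1401.2597.
16. Sart, M. (2014). Estimation of the transition density of a Markov chain. *Ann. Inst. H. Poincaré Probab. Statist.* **50**, 1028–1068.
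17. von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299–303.
18. Wong, W. H. and Ma, L. (2010). Optional Pólya tree and Bayesian inference. *Ann. Statist.* **38**, 1433–1459.
19. Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339–362.
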